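\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, mathtools, enumerate, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\re}{\mathop{\rm Re}\nolimits}

\begin{document}

\title[Optimal Decay Rates for Admissibility]{Optimal Decay Rates for Infinite-time Admissibility under Strong Weiss Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be the invertible generator of a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space. Let $C$ be a Hilbert-space-valued observation operator such that $C(-A)^{\alpha}$ satisfies the $p$-Weiss condition, where $\alpha>0$ and $1\leq p<\infty$. Among the rates $r$ with a doubling property, we find all those for which $\|T(t)(-A)^{-\alpha}\|=O(r(t))$ forces $C$ to be $L^p$-infinite-time admissible. For $p=2$, the necessary and sufficient condition is $r(t)=O((\log t)^{-1/2})$. For $p<2$, it is an integral test. For $p>2$, an explicit polynomial rate is required, and $\alpha$ must exceed $(p-2)/p^2$. If $p>1$, the counterexamples can be taken with scalar outputs, and their semigroups are then contractive for $p\neq2$ and bounded by $1+\varepsilon$ for $p=2$. The corresponding problem for resolvent growth on the imaginary axis is also solved.
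\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the observation system
\[
\begin{cases}
\dot u(t)=Au(t),\quad u(0)=x,\\
y(t)=Cu(t),\quad t\geq0.
\end{cases}
\]
Here $X$ and $Y$ are Hilbert spaces, $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on $X$, and $C\in\mathcal L(D(A),Y)$. We ask how fast the classical solutions have to decay before a resolvent estimate for $C$ guarantees that the output $y$ belongs to $L^p(0,\infty;Y)$. The relevant notions go back to Weiss \cite{Weiss1989,Weiss1991}.

\begin{definition}
Let $1\leq p<\infty$ and $C\in\mathcal L(D(A),Y)$.
\begin{itemize}
\item We call $C$ {\em $L^p$-infinite-time admissible for $A$} if, for some $K>0$,
\[
\int_0^\infty\|CT(t)x\|^p\,dt\leq K\|x\|^p,\qquad x\in D(A).
\]
If this holds with $\int_0^1$ in place of $\int_0^\infty$, then $C$ is called {\em $L^p$-finite-time admissible for $A$}.
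\item We say that $C$ satisfies the {\em $p$-Weiss condition for $A$} if, for some $K>0$,
\[
\|CR(\lambda,A)\|\leq K(\re\lambda)^{1/p-1},\qquad \re\lambda>0.
\]
\end{itemize}
\end{definition}

Infinite-time admissibility implies the Weiss condition. For $p=2$, Jacob and Partington \cite{JP2001} proved the converse for contraction semigroups with finite-dimensional outputs. Neither of these two assumptions can be omitted \cite{JPP2002,JZ2004}. For analytic semigroups see \cite{LeMerdy2003,Haak2012}, and for a survey of the case $p\neq2$ see \cite{PS2024}. An argument of Zwart \cite{Zwart2005} shows that $L^2$-admissibility does follow if the bound in the $2$-Weiss condition is improved by the factor $(1+|\log\re\lambda|)^{-\gamma}$ with $\gamma>1/2$. Jacob, Partington, and Pott \cite[Remark~4.3]{JPP2009} showed that $\gamma<1/2$ is not enough as $\re\lambda\to\infty$. Their example is exponentially stable, and admissibility fails there near $t=0$.

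Wakaiki \cite{Wakaiki} proposed to strengthen the Weiss condition by a fractional power of $A$, and to combine it with the decay of smooth orbits. We use the following terminology for his condition.

\begin{definition}
Let $0\in\varrho(A)$, $1\leq p<\infty$, and $\alpha>0$. An operator $C\in\mathcal L(D(A),Y)$ satisfies the {\em $p$-Weiss condition of order $\alpha$ for $A$} if
\begin{equation}\label{eq:order}
Cx=E(-A)^{-\alpha}x,\qquad x\in D(A),
\end{equation}
for some $E\in\mathcal L(D(A),Y)$ that satisfies the $p$-Weiss condition for $A$. We say that $A$ has {\em property $W(p,\alpha)$} if, for every Hilbert space $Y$, all such operators $C$ are $L^p$-infinite-time admissible for $A$.
\end{definition}

Thus $E$ is an extension of $C(-A)^\alpha$. The {\em strong $2$-Weiss condition} of \cite{Wakaiki} is the $2$-Weiss condition of some order $\alpha>0$. Theorem~5.3 of \cite{Wakaiki} states that an $L^2$-finite-time admissible operator with the $2$-Weiss condition of order $\alpha$ is $L^2$-infinite-time admissible, provided that
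\begin{equation}\label{eq:logdecay}
\|T(t)(-A)^{-\alpha}\|=O\big((\log t)^{-\beta}\big)\qquad\text{as }t\to\infty
\end{equation}
for some $\beta>1/2$. For polynomially stable semigroups, this applies to every $\alpha>0$ \cite[Corollary~5.5]{Wakaiki}. To our knowledge, no lower bound for the decay needed in these results has been given, and they have not been studied for $p\neq2$.

We determine the required decay for all $1\leq p<\infty$ and $\alpha>0$. Let $r$ be a continuous function that decreases to zero and satisfies $\inf_{t}r(2t)/r(t)>0$. We prove that the estimate $\|T(t)(-A)^{-\alpha}\|=O(r(t))$ guarantees property $W(p,\alpha)$ exactly when
\begin{equation}\label{eq:criterion}
\begin{cases}
\displaystyle\int_1^\infty\big(r(t)\sqrt{\log t}\,\big)^{2p/(2-p)}\frac{dt}{t}<\infty,&1\leq p<2,\\[10pt]
r(t)=O\big((\log t)^{-1/2}\big),&p=2,\\[4pt]
\alpha>\theta\ \text{ and }\ r(t)=O\big(t^{-\alpha\theta/(\alpha-\theta)}\big),\ \text{ where }\theta=\dfrac{p-2}{p^2},&p>2.
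\end{cases}
\end{equation}
For $p=2$, this means that Wakaiki's theorem remains true at $\beta=1/2$, that its finite-time admissibility assumption is redundant, and that it fails for every such rate $r$ with $\limsup_{t\to\infty}r(t)\sqrt{\log t}=\infty$. For $p<2$, the critical exponent in \eqref{eq:logdecay} is $1/p$, and it is not attained. For $p>2$, even polynomial stability is not enough for small $\alpha$: the decay $\|T(t)A^{-1}\|=O(t^{-1/\kappa})$ guarantees $W(p,\alpha)$ if and only if $\alpha\geq(1+\kappa)(p-2)/p^2$. We also obtain a criterion in terms of the growth of $\|R(i\eta,A)\|$, for which no doubling assumption is needed.

For $p\notin\{1,2\}$, our counterexamples are contraction semigroups with scalar outputs. For $p=2$, this combination is excluded by the Jacob--Partington theorem, under whose assumptions no decay is needed at all. We show that the full rate $(\log t)^{-1/2}$ becomes necessary as soon as the output space is allowed to be infinite-dimensional, or the bound $\|T(t)\|\leq1$ is relaxed to $\|T(t)\|\leq1+\varepsilon$. The second assertion rests on a semigroup of Foguel type with a bounded generator. It has a bounded scalar observation that satisfies the $2$-Weiss condition, while the output energy of one orbit on $[0,\tau]$ grows like $\log\tau$. This is the fastest growth that Zwart's estimate permits. In comparison, the scalar examples in \cite[Remark~4.3]{JPP2009} give the energy $N^\gamma$ with $\gamma<1$ over $N$ dyadic time scales.

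Section~\ref{sec:prelim} collects the known tools. Section~\ref{sec:main} states the main results and reduces them to two propositions. The first of these, on sufficiency, is proved in Section~\ref{sec:suff}. The counterexamples are constructed in Section~\ref{sec:examples}.

\subsection*{Notation}
All Hilbert spaces are complex, and $\mathbb N_0\coloneqq\{0,1,2,\dots\}$. We write $\mathcal L(X,Y)$ for the bounded operators from $X$ to $Y$, $\varrho(A)$ for the resolvent set of $A$, and $R(\lambda,A)$ for $(\lambda I-A)^{-1}$. The domain $D(A)$ carries the graph norm. The Fourier transform is $\hat f(\eta)=\int_{\mathbb R}e^{-i\eta s}f(s)\,ds$. The relation $a\lesssim b$ means $a\leq Kb$, where $K$ may depend on the system and on fixed parameters, but not on vectors, summation indices, or time and frequency variables. With $1\leq p<\infty$ we associate the exponents
\[
\theta\coloneqq\max\Big\{0,\frac{p-2}{p^2}\Big\}\qquad\text{and, if $p\leq2$,}\qquad \frac1q\coloneqq\frac1p-\frac12,
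\]
so that $q=\infty$ for $p=2$.

\section{Preliminaries}\label{sec:prelim}
In this section, $A$ is the generator of a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space $X$.

\subsection{Fractional powers and semigroup decay}
Suppose that $0\in\varrho(A)$. We need two standard facts on fractional powers; see \cite[Section~II.5.c]{EN2000}. For $0<\beta<1$ and $x\in X$,
\begin{equation}\label{eq:Bal}
(-A)^{-\beta}x=\frac{\sin\pi\beta}{\pi}\int_0^\infty s^{-\beta}R(s,A)x\,ds.
\end{equation}
For real numbers $\gamma_0<\gamma_1$ and $\gamma=(1-\nu)\gamma_0+\nu\gamma_1$ with $0<\nu<1$, the moment inequality reads
\[
\|(-A)^\gamma x\|\lesssim\|(-A)^{\gamma_0}x\|^{1-\nu}\,\|(-A)^{\gamma_1}x\|^{\nu},\qquad x\in D((-A)^{\gamma_1}).
\]
Applying it to $T(mt)x$ with $\gamma_0=-m$ and $\gamma_1=0$, we find that for $\alpha>0$ and every integer $m>\alpha$,
\begin{equation}\label{eq:power}
\|T(mt)(-A)^{-\alpha}\|\lesssim\|T(t)A^{-1}\|^\alpha,\qquad t\geq0.
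\end{equation}

The next theorem is used only for the resolvent form of our criterion. Part a) is due to Borichev and Tomilov \cite[Theorem~2.4]{BT2010}, and part b) to Batty and Duyckaerts \cite[Theorem~1.5]{BD2008}.

\begin{theorem}\label{thm:known}
Let $M\colon[0,\infty)\to[2,\infty)$ be continuous and non-decreasing. Assume that $i\mathbb R\subset\varrho(A)$ and that $\|R(i\eta,A)\|=O(M(|\eta|))$ as $|\eta|\to\infty$.
\begin{enumerate}[\upshape a)]
\item If $M(s)=O(s^\kappa)$ for some $\kappa>0$, then $\|T(s^\kappa)A^{-1}\|=O(1/s)$ as $s\to\infty$.
\item Put $M_{\log}(s)\coloneqq M(s)\big(\log(1+M(s))+\log(1+s)\big)$. There is $K\geq1$ such that $\|T(KM_{\log}(s))A^{-1}\|=O(1/s)$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{The Weiss condition on dyadic time intervals}
The first half of the following lemma is Zwart's argument from \cite{Zwart2005}, written for general $p$.

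\begin{lemma}\label{lem:dyadic}
Let $Y$ be a Hilbert space, $E\in\mathcal L(D(A),Y)$, and $1\leq p<\infty$. If $E$ satisfies the $p$-Weiss condition for $A$, then
\begin{equation}\label{eq:dyadic}
\|ET(\cdot)x\|_{L^2(\tau,2\tau)}\lesssim\tau^{1/2-1/p}\|x\|,\qquad\tau>0,\ x\in D(A).
\end{equation}
For $p>1$, the converse is also true.
\end{lemma}
\begin{proof}
For $\xi>0$, two applications of Plancherel's theorem give
\begin{align*}
\int_0^\infty\|te^{-\xi t}ET(t)x\|^2dt&=\frac1{2\pi}\int_{\mathbb R}\|ER(\xi+i\eta,A)^2x\|^2d\eta\\
&\lesssim\xi^{2/p-2}\int_0^\infty\|e^{-\xi t}T(t)x\|^2dt\lesssim\xi^{2/p-3}\|x\|^2.
\end{align*}
The choice $\xi=1/\tau$ yields \eqref{eq:dyadic}. Conversely, let $p>1$ and assume \eqref{eq:dyadic}. For $x\in D(A)$ and $\xi=\re\lambda>0$, the Cauchy--Schwarz inequality shows that
\[
\|ER(\lambda,A)x\|\leq\sum_{k\in\mathbb Z}e^{-\xi2^k}\int_{2^k}^{2^{k+1}}\|ET(t)x\|\,dt\lesssim\sum_{k\in\mathbb Z}e^{-\xi2^k}2^{k(1-1/p)}\|x\|\lesssim\xi^{1/p-1}\|x\|.
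\]
This estimate extends to $x\in X$ by density.
\end{proof}

\section{Decay rates that guarantee admissibility}\label{sec:main}
\subsection{Main results}
By a {\em rate function} we mean a continuous non-increasing function $r\colon[0,\infty)\to(0,1]$ such that $r(t)\to0$ as $t\to\infty$ and
\begin{equation}\label{eq:doubling}
\inf_{t\geq0}\frac{r(2t)}{r(t)}>0.
\end{equation}
The doubling property \eqref{eq:doubling} is needed only for the implication (i) $\Rightarrow$ (ii) below.

\begin{theorem}\label{thm:decay}
Fix $1\leq p<\infty$, $\alpha>0$, and a rate function $r$. The following are equivalent:
\begin{enumerate}[\upshape (i)]
\item Property $W(p,\alpha)$ holds for every generator $A$ of a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space such that $0\in\varrho(A)$ and $\|T(t)(-A)^{-\alpha}\|=O(r(t))$ as $t\to\infty$.
\item The condition \eqref{eq:criterion} is satisfied.
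\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:resolvent}
Fix $1\leq p<\infty$, $\alpha>0$, and a continuous, non-decreasing, unbounded function $M\colon[0,\infty)\to[2,\infty)$. The following are equivalent:
\begin{enumerate}[\upshape (i)]
\item Property $W(p,\alpha)$ holds for every generator $A$ of a bounded $C_0$-semigroup on a Hilbert space such that $i\mathbb R\subset\varrho(A)$ and $\|R(i\eta,A)\|=O(M(|\eta|))$ as $|\eta|\to\infty$.
\item In the case $p\leq2$, the function $s^{-\alpha}(\log M(s))^{1/p}$ belongs to $L^q((1,\infty),ds/s)$. In the case $p>2$, the function $s^{-\alpha}(sM(s))^\theta$ is bounded on $(1,\infty)$.
\end{enumerate}
\end{theorem}

The conditions (ii) remain necessary within much smaller classes of systems.

\begin{theorem}\label{thm:form}
Suppose that {\upshape(ii)} fails in Theorem~\ref{thm:decay} or in Theorem~\ref{thm:resolvent}. Then there are a generator $A$ in the class described in the corresponding statement {\upshape(i)} and an $L^p$-finite-time admissible operator $C\in\mathcal L(D(A),Y)$ that satisfies the $p$-Weiss condition of order $\alpha$ but is not $L^p$-infinite-time admissible. Such a system exists in each of the following forms:
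\begin{enumerate}[\upshape a)]
\item If $p\in\{1,2\}$, with $\sup_{t\geq0}\|T(t)\|\leq1$ and $Y=L^2(1,\infty)$.
\item If $p\notin\{1,2\}$, with $\sup_{t\geq0}\|T(t)\|\leq1$ and $Y=\mathbb C$.
\item If $p=2$ and $\varepsilon>0$, with $\sup_{t\geq0}\|T(t)\|\leq1+\varepsilon$ and $Y=\mathbb C$.
\end{enumerate}
In addition, $C$ is bounded on $X$ when $p\leq2$, and $A$ is a diagonal operator on $\ell^2$ when $p>2$.
\end{theorem}

We record three special cases. As above, they refer to invertible generators of bounded $C_0$-semigroups on Hilbert spaces. Part c) shows how far polynomial stability can be relaxed in \cite[Corollary~5.5]{Wakaiki}.

\begin{corollary}
Let $\alpha,\beta,\kappa>0$, and let $M$ be as in Theorem~\ref{thm:resolvent}.
\begin{enumerate}[\upshape a)]
\item The decay \eqref{eq:logdecay} guarantees $W(p,\alpha)$ if and only if either $p=2$ and $\beta\geq1/2$, or $1\leq p<2$ and $\beta>1/p$.
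\item For $2<p<\infty$, the decay $\|T(t)A^{-1}\|=O(t^{-1/\kappa})$ guarantees $W(p,\alpha)$ if and only if $\alpha\geq(1+\kappa)(p-2)/p^2$.
\item For $1\leq p\leq2$, the conditions $i\mathbb R\subset\varrho(A)$ and $\|R(i\eta,A)\|=O(M(|\eta|))$ guarantee $W(p,\alpha')$ for all $\alpha'>0$ if and only if $\log M(s)=O(s^\delta)$ for all $\delta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a), take $r(t)=(\log(e+t))^{-\beta}$ in Theorem~\ref{thm:decay}. The decay in b) is equivalent to $\|T(t)(-A)^{-\alpha}\|=O(t^{-\alpha/\kappa})$; see \cite[Proposition~2.1]{Wakaiki}. Hence b) follows with $r(t)=(1+t)^{-\alpha/\kappa}$. Part c) is a consequence of Theorem~\ref{thm:resolvent} and the monotonicity of $M$.
\end{proof}

\subsection{Reduction to sequences of times}
Fix $1\leq p<\infty$ and $\alpha>0$. Let $(\tau_j)_{j\in\mathbb N_0}$ be a non-decreasing unbounded sequence in $[1,\infty)$. One may think of $\tau_j$ as the time for which oscillations of frequency $2^j$ survive. The discrete form of our criterion is
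\begin{equation}\label{eq:S}
\begin{cases}
\big(2^{-j\alpha}(\log\tau_j)^{1/p}\big)_{j\in\mathbb N_0}\in\ell^q,&1\leq p\leq2,\\[3pt]
\big(2^{-j\alpha}(2^j\tau_j)^{\theta}\big)_{j\in\mathbb N_0}\in\ell^\infty,&p>2.
\end{cases}
\end{equation}
Since $\tau_j\to\infty$, the condition \eqref{eq:S} implies $\alpha>\theta$. The next two propositions are proved in Sections~\ref{sec:suff} and~\ref{sec:examples}, respectively.

\begin{proposition}\label{prop:suff}
Assume \eqref{eq:S}. Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space, and let $0\in\varrho(A)$. If
\begin{equation}\label{eq:lifetime}
\|T(\tau_j)(-A)^{-\alpha}\|\lesssim2^{-j\alpha},\qquad j\in\mathbb N_0,
\end{equation}
then $A$ has property $W(p,\alpha)$.
\end{proposition}

\begin{proposition}\label{prop:nec}
Assume that \eqref{eq:S} fails. In each of the forms listed in Theorem~\ref{thm:form}, including its last sentence, there is a system such that $i\mathbb R\subset\varrho(A)$,
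\begin{align}
\|T(t)(-A)^{-\alpha}\|&\lesssim\sup_{j\in\mathbb N_0}2^{-j\alpha}e^{-t/\tau_j},&&t\geq0,\label{eq:exdecay}\\
\|R(i\eta,A)\|&\lesssim\max\big(\{1\}\cup\{\tau_j:2^{j-1}<|\eta|\}\big),&&\eta\in\mathbb R,\label{eq:exres}
\end{align}
and $C$ is $L^p$-finite-time admissible and satisfies the $p$-Weiss condition of order $\alpha$, but is not $L^p$-infinite-time admissible.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Put $\tau_j\coloneqq\min\{t\geq1:r(t)\leq2^{-j\alpha}\}$. This sequence is non-decreasing and unbounded, and
\begin{equation}\label{eq:rtau}
r(1)2^{-j\alpha}\leq r(\tau_j)\leq2^{-j\alpha}.
\end{equation}
We first check that \eqref{eq:criterion} is equivalent to \eqref{eq:S}. By \eqref{eq:rtau}, $r(t)$ is comparable to $2^{-j\alpha}$ on $[\tau_j,\tau_{j+1}]$, uniformly in $j$. This settles the case $p=2$. For $p>2$, the condition \eqref{eq:S} says that $\kappa\coloneqq\alpha/\theta-1>0$ and $\tau_j=O(2^{j\kappa})$. The last estimate is equivalent to $r(t)=O(t^{-\alpha/\kappa})$, as required. Let $p<2$. For $t\geq1$, we have $t<\tau_j$ exactly when $2^{-j\alpha}<r(t)$, so $r(t)^q$ is comparable to $\sum_{j:\,\tau_j>t}2^{-j\alpha q}$. Since $q/2+1=q/p$,
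\[
\int_1^\infty\sum_{j:\,\tau_j>t}2^{-j\alpha q}(\log t)^{q/2}\frac{dt}{t}=\frac pq\sum_{j=0}^\infty2^{-j\alpha q}(\log\tau_j)^{q/p},
\]
and the equivalence follows.

By \eqref{eq:rtau}, every semigroup in (i) satisfies \eqref{eq:lifetime}. Hence Proposition~\ref{prop:suff} gives (ii) $\Rightarrow$ (i).

By \eqref{eq:doubling}, there is $m>0$ with $r(t)\leq2^mr(2t)$ for all $t\geq0$. Iterating, we get $r(s)\leq(2+2t/s)^mr(t)$ for $s>0$ and $t\geq0$. Together with \eqref{eq:rtau}, this yields
\[
2^{-j\alpha}e^{-t/\tau_j}\lesssim(1+t/\tau_j)^me^{-t/\tau_j}r(t)\lesssim r(t).
\]
If (ii) fails, then the systems of Proposition~\ref{prop:nec} therefore violate (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resolvent}]
Since $M$ is monotone, (ii) is equivalent to \eqref{eq:S} for the sequence $(M(2^j))_j$, and also to \eqref{eq:S} for $(M(2^{j-1}))_j$. If (ii) fails, we apply Proposition~\ref{prop:nec} with $\tau_j\coloneqq M(2^{j-1})$. By \eqref{eq:exres}, the resulting systems violate (i).

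Assume (ii), let $A$ be as in (i), and fix an integer $m>\alpha$. If $p>2$, then $M(s)=O(s^\kappa)$ with $\kappa\coloneqq\alpha/\theta-1>0$, and we put $\tau_j\coloneqq m2^{j\kappa}$. If $p\leq2$, we put $\tau_j\coloneqq mKM_{\log}(2^j)$ with $K$ from Theorem~\ref{thm:known}, so that $\log\tau_j\lesssim j+\log M(2^j)$. In both cases \eqref{eq:S} holds, and \eqref{eq:lifetime} follows from Theorem~\ref{thm:known} and \eqref{eq:power}. Proposition~\ref{prop:suff} now gives (i).
\end{proof}

The counterexamples in both proofs are those of Proposition~\ref{prop:nec}. Thus Theorem~\ref{thm:form} follows as well.

\section{Sufficient condition for $L^p$-infinite-time admissibility}\label{sec:suff}
In this section, $X$ and $Y$ are Hilbert spaces, $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on $X$, and $0\in\varrho(A)$. We fix $1\leq p<\infty$ and an operator $E\in\mathcal L(D(A),Y)$ with the $p$-Weiss condition, and define $C$ by \eqref{eq:order}. We begin with estimates on bounded time intervals.

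\begin{lemma}\label{lem:local}
The following statements hold:
\begin{enumerate}[\upshape a)]
\item If $\theta\leq\delta\leq1/p$, then for all $\tau>0$ and $v\in D(A)$,
\begin{equation}\label{eq:local}
\|ET(\cdot)v\|_{L^p(\tau,2\tau)}\lesssim\tau^\delta\|v\|^{1-\delta}\|Av\|^\delta.
\end{equation}
\item If $\alpha>\theta$ and $t_1>0$, then $\|CT(\cdot)x\|_{L^p(0,t_1)}\lesssim\|x\|$ for all $x\in D(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) We may assume $v\neq0$. Write $Ev=ER(s,A)(sv-Av)$ with $s=\|Av\|/\|v\|$. The $p$-Weiss condition gives $\|Ev\|\lesssim\|v\|^{1-1/p}\|Av\|^{1/p}$. As the semigroup is bounded,
\begin{equation}\label{eq:sup}
\sup_{t\geq0}\|ET(t)v\|\lesssim\|v\|^{1-1/p}\|Av\|^{1/p},
\end{equation}
which proves \eqref{eq:local} for $\delta=1/p$. Next let $\delta=\theta$. For $p\leq2$, the estimate \eqref{eq:local} follows from \eqref{eq:dyadic} and H\"older's inequality. For $p>2$, we insert \eqref{eq:dyadic} and \eqref{eq:sup} into $\|y\|_{L^p}\leq\|y\|_{L^2}^{2/p}\|y\|_{L^\infty}^{1-2/p}$ and use
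\[
\frac2p\Big(\frac12-\frac1p\Big)=\frac1p\Big(1-\frac2p\Big)=\theta.
\]
The intermediate values of $\delta$ are obtained by taking geometric means.

b) Choose $\theta<\delta<\beta<\min\{\alpha,1/p\}$. Summing \eqref{eq:local} over $\tau=2^{-k}t_1$, $k\geq1$, we get
\[
\|ET(\cdot)v\|_{L^p(0,t_1)}\lesssim\|v\|^{1-\delta}\|Av\|^\delta.
\]
For $x\in D(A)$, the integral \eqref{eq:Bal} converges in $D(A)$. Since $\|R(s,A)\|\lesssim(1+s)^{-1}$ and $\|AR(s,A)\|\lesssim1$ for $s>0$,
\[
\|ET(\cdot)(-A)^{-\beta}x\|_{L^p(0,t_1)}\lesssim\int_0^\infty s^{-\beta}(1+s)^{\delta-1}ds\,\|x\|\lesssim\|x\|.
\]
It remains to replace $x$ by $(-A)^{\beta-\alpha}x$.
\end{proof}

The proof of \cite[Theorem~5.3]{Wakaiki} adds up operator norms over geometrically growing time intervals, and that series diverges at $\beta=1/2$. To reach the endpoint, we use the orthogonality of different frequencies, which is available after any positive time. The next lemma is a square function form of a phenomenon found by Zwart \cite{Zwart2012} and by Haase and Rozendaal \cite{HR2013}: for exponentially stable Hilbert space semigroups, $f(A)T(1)$ is bounded for every bounded holomorphic function $f$ on the left half-plane. We give a direct proof.

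\begin{lemma}\label{lem:decomp}
For each $x\in D(A)$, there are vectors $x_j\in\bigcap_{m\geq1}D(A^m)$ and numbers $a_j\geq0$, $j\in\mathbb N_0$, such that
\[
T(1)x=\sum_{j=0}^\infty x_j\ \text{ in }D(A),\qquad\sum_{j=0}^\infty a_j^2\lesssim\|x\|^2,
\]
and $\|(-A)^\gamma x_j\|\lesssim2^{j\gamma}a_j$ for every fixed $\gamma\in\mathbb R$.
\end{lemma}
\begin{proof}
For $\phi\in C_c^\infty(0,1)$ and $v\in L^2(\mathbb R;X)$, define
\[
\Phi(\phi,v)\coloneqq\int_0^1\phi(s)T(s)v(1-s)\,ds.
\]
Then $\|\Phi(\phi,v)\|\lesssim\|\phi\|_{L^2}\|v\|_{L^2}$. Suppose that $\hat v$ has compact support. Then $v$ is smooth, and integration by parts shows that $\Phi(\phi,v)\in D(A)$ and $A\Phi(\phi,v)=\Phi(\phi,v')-\Phi(\phi',v)$. By induction on $m$,
\begin{align}
A^m\Phi(\phi,v)&=\sum_{k=0}^m(-1)^k\binom mk\Phi(\phi^{(k)},v^{(m-k)}),\label{eq:pos}\\
A^{-m}\Phi(\phi,v^{(m)})&=\sum_{k=0}^m\binom mkA^{-k}\Phi(\phi^{(k)},v).\label{eq:neg}
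\end{align}

Now fix $\phi$ with $\int_0^1\phi(s)e^{s-1}ds=1$. For $x\in X$, let $u(t)\coloneqq e^{-t}T(t)x$ for $t\geq0$ and $u(t)\coloneqq0$ for $t<0$. Let $\hat u_j$ be the restriction of $\hat u$ to $\{\eta:2^j\leq1+|\eta|<2^{j+1}\}$, extended by zero. Put
\[
x_j\coloneqq\Phi(\phi,u_j),\qquad a_j\coloneqq\|u_j\|_{L^2}.
\]
By Plancherel's theorem, $\sum_ja_j^2=\|u\|_{L^2}^2\lesssim\|x\|^2$ and $\sum_jx_j=\Phi(\phi,u)=T(1)x$ in $X$. The maps $x\mapsto x_j$ commute with $A^{-1}$, so the series converges in $D(A)$ when $x\in D(A)$.

The identity \eqref{eq:pos} with $v=u_j$ gives $\|A^mx_j\|\lesssim2^{jm}a_j$. For $j\geq1$, we can write $u_j=v^{(m)}$ with $\hat v(\eta)=(i\eta)^{-m}\hat u_j(\eta)$, and then $\|v\|_{L^2}\leq2^{-(j-1)m}a_j$. Hence \eqref{eq:neg} gives $\|A^{-m}x_j\|\lesssim2^{-jm}a_j$, which is also true for $j=0$. The moment inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
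Let $x\in D(A)$, and take $x_j$ and $a_j$ from Lemma~\ref{lem:decomp}. Since $\alpha>\theta$, Young's inequality shows that
\[
b_n\coloneqq\sum_{j=0}^\infty2^{-(\alpha-\theta)|j-n|}a_j\qquad\text{satisfies}\qquad\sum_{n=0}^\infty b_n^2\lesssim\|x\|^2.
\]
Let $k,n\in\mathbb N_0$ be such that $\tau_n\leq2^k<\tau_{n+1}$, and put $z_j\coloneqq T(2^{k+2}-1)(-A)^{-\alpha}x_j$. We can also write
\[
z_j=T(2^{k+2}-1-2\tau_n)\big(T(\tau_n)(-A)^{-\alpha}\big)^2(-A)^\alpha x_j.
\]
These two expressions, \eqref{eq:lifetime}, and Lemma~\ref{lem:decomp} yield
\[
\|z_j\|+2^{-j}\|Az_j\|\lesssim\min\{2^{-j\alpha},2^{(j-2n)\alpha}\}a_j=2^{-n\alpha-\alpha|j-n|}a_j.
\]
For $t\geq0$, we have $CT(2^{k+2}+t)x=\sum_jET(t)z_j$. We apply \eqref{eq:local} with $\delta=\theta$ to each term, once with $\tau=2^{k+2}$ and once with $\tau=2^{k+3}$. This gives
\[
\|CT(\cdot)x\|_{L^p(2^{k+3},2^{k+4})}\lesssim\sum_{j=0}^\infty2^{(k+j)\theta}\,2^{-n\alpha-\alpha|j-n|}a_j\leq2^{k\theta}\,2^{n(\theta-\alpha)}b_n.
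\]
Summation over $k$ leads to
\[
\int_{16\tau_0}^\infty\|CT(t)x\|^pdt\lesssim\sum_{n=0}^\infty(d_nb_n)^p,\qquad\text{where }\ d_n\coloneqq2^{n(\theta-\alpha)}\Bigg(\sum_{k\geq0:\,2^k<\tau_{n+1}}2^{k\theta p}\Bigg)^{1/p}.
\]
If $p\leq2$, then $d_n\leq2^{-n\alpha}(1+\log_2\tau_{n+1})^{1/p}$. Thus $(d_n)\in\ell^q$ by \eqref{eq:S}, and H\"older's inequality gives $\sum_n(d_nb_n)^p\lesssim\|x\|^p$. If $p>2$, then $d_n\lesssim2^{-n\alpha}(2^n\tau_{n+1})^\theta$. Thus $(d_n)$ is bounded by \eqref{eq:S}, and the same estimate follows from $\ell^2\subset\ell^p$. The interval $[0,16\tau_0]$ is covered by Lemma~\ref{lem:local}.b).
\end{proof}

\section{Counterexamples}\label{sec:examples}
This section proves Proposition~\ref{prop:nec}. For $p\leq2$, we first construct a system whose output is as large as the Weiss condition allows on every large dyadic interval. We then place a copy of it at each frequency of order $2^j$ and damp that copy at the rate $1/\tau_j$. The first system is built with a bounded generator, so that $(-A)^{\alpha}$ acts on the $j$th copy essentially as a scalar of size $2^{j\alpha}$.

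\subsection{Outputs of maximal growth}
\begin{proposition}\label{prop:model}
Let $1\leq p\leq2$. There are Hilbert spaces $X_0$ and $Y$, a bounded semigroup $(U(t))_{t\geq0}$ on $X_0$ with bounded generator $B$, an operator $C_0\in\mathcal L(X_0,Y)$ with the $p$-Weiss condition for $B$, and a vector $v_0\in X_0$ such that
\begin{equation}\label{eq:maximal}
\liminf_{\tau\to\infty}\frac1{\log\tau}\int_0^\tau\|C_0U(t)v_0\|^pdt>0.
\end{equation}
They can be chosen in each of the following forms:
\begin{enumerate}[\upshape a)]
\item If $p\in\{1,2\}$, with $\sup_{t\geq0}\|U(t)\|\leq1$ and $Y=L^2(1,\infty)$.
\item If $1<p<2$, with $\sup_{t\geq0}\|U(t)\|\leq1$ and $Y=\mathbb C$.
\item If $p=2$ and $\varepsilon>0$, with $\sup_{t\geq0}\|U(t)\|\leq1+\varepsilon$ and $Y=\mathbb C$.
\end{enumerate}
\end{proposition}

By Lemma~\ref{lem:dyadic} and H\"older's inequality, the integral in \eqref{eq:maximal} is always $O(\log\tau)$. All three systems are based on a shift. The right shift on $L^2(0,\infty)$ is a known source of counterexamples, with infinite-dimensional outputs in \cite{JPP2002} and with scalar outputs and time weights in \cite{Wynn2009}. Its generator is unbounded, and we replace it by a shift on a weighted space of band-limited functions. In c), we couple this shift to its adjoint along a lacunary sequence, in the manner of Foguel's operator \cite{Foguel1964}.

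\begin{proof}
Choose $\Omega>0$ and a real even Schwartz function $\psi$ such that $\hat\psi$ is supported in $[-\Omega,\Omega]$ and
\begin{equation}\label{eq:psi}
\int_{\mathbb R}\psi(s)\,ds=1,\qquad\int_{|s|\geq1/3}(1+|s|)|\psi(s)|\,ds\leq\frac16.
\end{equation}
Such a function is obtained by dilating a fixed band-limited function of integral one. Let $w(s)\coloneqq1+\max\{-s,0\}$. This weight is non-increasing and satisfies $w(s+s')\leq w(s)w(s')$. Consequently,
\begin{equation}\label{eq:young}
\|w(\phi*f)\|_{L^2}\leq\|w\phi\|_{L^1}\|wf\|_{L^2}.
\end{equation}
Define the Hilbert space
\[
H\coloneqq\{f\in L^2(\mathbb R):wf\in L^2(\mathbb R),\ \operatorname{supp}\hat f\subset[-\Omega,\Omega]\},\qquad\|f\|\coloneqq\|wf\|_{L^2}.
\]
The shifts $S(t)f\coloneqq f(\cdot-t)$, $t\geq0$, are contractions on $H$. Take a Schwartz function $\phi$ with $\hat\phi=1$ on $[-\Omega,\Omega]$. Then $f=\phi*f$ for $f\in H$, and \eqref{eq:young} gives
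\[
\|S(t)-I\|\leq\|w(\phi(\cdot-t)-\phi)\|_{L^1}\to0\qquad\text{as }t\to0+.
\]
Therefore $(S(t))_{t\geq0}$ has a bounded generator. In a) and b), we take $X_0\coloneqq H$, $U\coloneqq S$, and $v_0\coloneqq\psi$.

\smallskip
a) Let $(C_0f)(s)\coloneqq s^{-1/p}f(s)$ for $s>1$. For $t\geq1$,
\[
\|C_0S(t)\psi\|\geq(t+1)^{-1/p}\|\psi\|_{L^2(0,1)},
\]
and \eqref{eq:maximal} follows. Let $p=1$. For $\re\lambda>0$ and $s>1$,
\[
|(R(\lambda,B)f)(s)|\leq\int_{-\infty}^s|f(u)|\,du\leq\|f\|+\int_0^s|f(u)|\,du.
\]
Hardy's inequality yields $\|C_0R(\lambda,B)\|\leq3$, which is the $1$-Weiss condition. Let $p=2$. Then
\[
\int_\tau^{2\tau}\|C_0S(t)f\|^2dt=\int_{\mathbb R}|f(u)|^2\int_\tau^{2\tau}\frac{\mathbf 1_{(1,\infty)}(u+t)}{u+t}\,dt\,du.
\]
The inner integral is at most $2$ if $u\geq-\tau/2$, and at most $\tau\leq2w(u)$ otherwise. Hence \eqref{eq:dyadic} holds, and Lemma~\ref{lem:dyadic} gives the $2$-Weiss condition.

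\smallskip
b) For each $k\in\mathbb N_0$, the Rudin--Shapiro polynomials \cite{Rudin1959} provide signs $\epsilon_{k,n}$, $0\leq n<2^k$, with $|\sum_n\epsilon_{k,n}z^n|\leq2^{(k+1)/2}$ for $|z|=1$. Put
\[
g_k\coloneqq2^{-k/p}\sum_{n=0}^{2^k-1}\epsilon_{k,n}\mathbf 1_{[2^k+n,\,2^k+n+1)},\qquad g\coloneqq\sum_{k=0}^\infty g_k.
\]
Since $p<2$, we have $g\in L^2(\mathbb R)$, so $C_0f\coloneqq\int_{\mathbb R}g(s)f(s)\,ds$ is a bounded functional on $H$. The output is
\[
C_0S(t)f=\sum_{k=0}^\infty y_k(t),\qquad y_k(t)\coloneqq\int_{\mathbb R}g_k(s+t)f(s)\,ds.
\]
From $\|\hat g_k\|_{L^\infty}\lesssim2^{k(1/2-1/p)}$ we get $\|y_k\|_{L^2(\mathbb R)}\lesssim2^{k(1/2-1/p)}\|f\|_{L^2}$. If $2^{k+2}\leq\tau$, then on $(\tau,\infty)$ the function $y_k$ depends only on the restriction of $f$ to $(-\infty,-\tau/2)$. The $L^2$-norm of this restriction is at most $(1+\tau/2)^{-1}\|f\|$. Therefore,
\[
\|C_0S(\cdot)f\|_{L^2(\tau,\infty)}\lesssim\Bigg(\frac1{1+\tau}+\sum_{k:\,2^{k+2}>\tau}2^{k(1/2-1/p)}\Bigg)\|f\|\lesssim\tau^{1/2-1/p}\|f\|,
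\]
and the $p$-Weiss condition follows from Lemma~\ref{lem:dyadic}.

For $t\geq1$, we have $t^{-1/p}\leq|g(t)|\leq(2/t)^{1/p}$, and hence $|g(s+t)|\leq2(1+|s|)|g(t)|$ for all $s\in\mathbb R$. If, moreover, $t$ has distance at least $1/3$ from the integers, then $g(s+t)=g(t)$ for $|s|<1/3$. For such $t$, \eqref{eq:psi} gives
\[
|C_0S(t)\psi-g(t)|\leq3|g(t)|\int_{|s|\geq1/3}(1+|s|)|\psi(s)|\,ds\leq\frac{|g(t)|}2.
\]
Thus $|C_0S(t)\psi|\geq t^{-1/p}/2$ on the middle third of every interval $[n,n+1]$ with $n\geq1$. This proves \eqref{eq:maximal}.

\smallskip
c) For $k\in\mathbb N_0$, define a contraction $\Gamma_k$ on $H$ by
\[
\langle\Gamma_kf,g\rangle_H\coloneqq\int_{\mathbb R}e^{i2^{-k}s}f(2^k-s)\overline{g(s)}\,ds,\qquad f,g\in H.
\]
Then
\begin{equation}\label{eq:GammaS}
\langle\Gamma_kS(t)f,g\rangle_H=\int_{\mathbb R}e^{i2^{-k}s}f(2^k-t-s)\overline{g(s)}\,ds.
\end{equation}
A change of variable and the inequality $w(2^k-t)\leq w(2^k-t-s)w(s)$ show, respectively, that
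\[
S(t)^*\Gamma_k=e^{i2^{-k}t}\,\Gamma_kS(t),\qquad\|\Gamma_kS(t)\|\leq\frac1{w(2^k-t)}.
\]
For every $t>0$,
\begin{equation}\label{eq:six}
\sum_{k=0}^\infty\frac{\min\{2,2^{-k}t\}}{w(2^k-t)}\leq\sum_{k\geq0:\,2^k\geq t/2}2^{-k}t+\sum_{k\geq0:\,2^k<t/2}\frac2{1+t/2}\leq6,
\end{equation}
because the last sum has at most $t/2$ terms. Hence the series
\[
Q(t)\coloneqq\sum_{k=0}^\infty\big(S(t)^*\Gamma_k-\Gamma_kS(t)\big)=\sum_{k=0}^\infty\big(e^{i2^{-k}t}-1\big)\Gamma_kS(t)
\]
converges absolutely, and $\|Q(t)\|\leq\min\{6,2t\}$. Its first form shows that $Q(t+t')=S(t)^*Q(t')+Q(t)S(t')$. It follows that
\[
U(t)\coloneqq\begin{pmatrix}S(t)^*&\dfrac\varepsilon6\,Q(t)\\[6pt]0&S(t)\end{pmatrix}
\]
defines a norm-continuous semigroup on $X_0\coloneqq H\oplus H$ with $\|U(t)\|\leq1+\varepsilon$. Let $C_0(g,f)\coloneqq\langle g,\psi\rangle_H$. Then
\begin{equation}\label{eq:output}
C_0U(t)(g,f)=\langle g,S(t)\psi\rangle_H+\frac\varepsilon6\sum_{k=0}^\infty\big(e^{i2^{-k}t}-1\big)\langle\Gamma_kS(t)f,\psi\rangle_H.
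\end{equation}

We verify \eqref{eq:dyadic}. Since $w(s)\leq w(s-t)$ for $t\geq0$, the first term in \eqref{eq:output} is bounded in modulus by $\int_{\mathbb R}|(wg)(s)|\,|(w\psi)(s-t)|\,ds$. Its norm in $L^2(0,\infty)$ is therefore at most $\|w\psi\|_{L^1}\|g\|$. Next put $F\coloneqq|f|*|\psi|$. By \eqref{eq:GammaS}, we have $|\langle\Gamma_kS(t)f,\psi\rangle_H|\leq F(2^k-t)$, and \eqref{eq:young} gives
\[
\|F(2^k-\cdot)\|_{L^2(\tau,2\tau)}\leq\frac{\|wF\|_{L^2}}{w(2^k-\tau)}\leq\frac{\|w\psi\|_{L^1}\|f\|}{w(2^k-\tau)}.
\]
Moreover, $|e^{i2^{-k}t}-1|\leq2\min\{2,2^{-k}\tau\}$ for $\tau\leq t\leq2\tau$. By \eqref{eq:six}, the series in \eqref{eq:output} has norm at most $12\|w\psi\|_{L^1}\|f\|$ in $L^2(\tau,2\tau)$. Lemma~\ref{lem:dyadic} now shows that $C_0$ satisfies the $2$-Weiss condition.

Finally, take $v_0\coloneqq(0,\psi)$ and $t=2^n+u$, where $n\geq2$ and $0\leq u\leq1$. For $k\neq n$, we have $|2^k-t|\geq2^{\max\{k,n\}-2}$. Since $(|\psi|*|\psi|)(s)=O(1/|s|)$, the terms with $k\neq n$ in \eqref{eq:output} add up to $O(n2^{-n})$. For the term $k=n$, we use \eqref{eq:GammaS} and obtain
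\[
\lim_{n\to\infty}C_0U(2^n+u)v_0=\frac\varepsilon6(e^i-1)(\psi*\psi)(u)
\]
uniformly in $u\in[0,1]$. The function $\psi*\psi$ is continuous, and $(\psi*\psi)(0)=\|\psi\|_{L^2}^2>0$. Hence $\int_{2^n}^{2^n+1}|C_0U(t)v_0|^2dt$ has a positive limit, and \eqref{eq:maximal} follows.
\end{proof}

\subsection{The case $1\leq p\leq2$}
\begin{proof}[Proof of Proposition~\ref{prop:nec} for $1\leq p\leq2$]
Take a system of the desired form from Proposition~\ref{prop:model}. Put $L\coloneqq2(\|B\|+1)$ and, for $j\in\mathbb N_0$,
\[
\omega_j\coloneqq2^jL,\qquad A_j\coloneqq B+\Big(i\omega_j-\frac1{\tau_j}\Big)I.
\]
On $X\coloneqq\ell^2(\mathbb N_0;X_0)$, the operator $A\coloneqq\bigoplus_jA_j$ with maximal domain generates the $C_0$-semigroup
\[
T(t)=\bigoplus_{j=0}^\infty e^{(i\omega_j-1/\tau_j)t}\,U(t),
\]
and $\|T(t)\|\leq\|U(t)\|$. We have $\|A_j-i\omega_jI\|\leq L/2\leq\omega_j/2$. The binomial series therefore gives $\|(-A_j)^\gamma\|\lesssim2^{j\gamma}$ for each fixed $\gamma\in\mathbb R$. If $|\eta|\leq2^{j-1}$, then $|\eta|\leq\omega_j/4$, and the Neumann series gives $\|R(i\eta,A_j)\|\leq4/\omega_j\leq2$. For all $\eta\in\mathbb R$, the exponential decay of the $j$th block gives $\|R(i\eta,A_j)\|\lesssim\tau_j$. These estimates imply $i\mathbb R\subset\varrho(A)$, \eqref{eq:exdecay}, and \eqref{eq:exres}.

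For $x=(x_j)_j$, define
\[
Ex\coloneqq\sum_{j=0}^\infty C_0x_j,\qquad Cx\coloneqq\sum_{j=0}^\infty C_0(-A_j)^{-\alpha}x_j.
\]
By the bounds for $A_j^{-1}$ and $(-A_j)^{-\alpha}$, we have $E\in\mathcal L(D(A),Y)$ and $C\in\mathcal L(X,Y)$, and \eqref{eq:order} holds. In particular, $C$ is finite-time admissible. Let $\lambda=\xi+i\eta$ with $\xi>0$. Then
\[
\|ER(\lambda,A)\|^2\leq\sum_{j=0}^\infty\|C_0R(\lambda,A_j)\|^2.
\]
At most three indices satisfy $|\lambda-i\omega_j|\leq L$, and each of them contributes $O(\xi^{2/p-2})$ by the $p$-Weiss condition for $B$. For the other indices, $\|R(\lambda,A_j)\|\leq2/|\lambda-i\omega_j|$. Their total contribution is bounded by a constant times
\[
\sum_{n\in\mathbb Z}\frac1{L^2+\xi^2+(\eta-nL)^2}\lesssim\frac1{1+\xi}\leq\xi^{2/p-2},
\]
where we used $0\leq2-2/p\leq1$. Thus $C$ satisfies the $p$-Weiss condition of order $\alpha$.

Suppose that $C$ is $L^p$-infinite-time admissible. We derive \eqref{eq:S}, contrary to the assumption. Write $y(t)\coloneqq C_0U(t)v_0$, $\tau_{-1}\coloneqq0$, and $\Lambda_j\coloneqq\int_0^{\tau_j}\|y(t)\|^pdt$. For a finitely supported sequence $a=(a_j)$ of non-negative numbers and for signs $\epsilon_j$, let
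\[
x\coloneqq\big(\epsilon_ja_j2^{-j\alpha}(-A_j)^\alpha v_0\big)_{j\in\mathbb N_0}\in D(A).
\]
Then $\|x\|\lesssim\|a\|_{\ell^2}$ and
\[
CT(t)x=\Bigg(\sum_{j=0}^\infty\epsilon_ja_j2^{-j\alpha}e^{(i\omega_j-1/\tau_j)t}\Bigg)y(t).
\]
By convexity, the average of $|\sum_j\epsilon_j\zeta_j|^p$ over all choices of signs is at least $\max_j|\zeta_j|^p$. We average the admissibility inequality and, on the interval $(\tau_{j-1},\tau_j)$, keep only the $j$th term. This gives
\[
\sum_{j=0}^\infty a_j^p\,\mu_j\lesssim\|a\|_{\ell^2}^p,\qquad\text{where }\ \mu_j\coloneqq2^{-j\alpha p}(\Lambda_j-\Lambda_{j-1}).
\]
The exponents $2/p$ and $q/p$ are conjugate, so $(\mu_j)\in\ell^{q/p}$. By Young's inequality, the sequence
\[
2^{-j\alpha p}\Lambda_j=\sum_{n=0}^j2^{-(j-n)\alpha p}\mu_n
\]
also belongs to $\ell^{q/p}$. Since $\log\tau_j\lesssim\Lambda_j$ for all large $j$ by \eqref{eq:maximal}, we arrive at \eqref{eq:S}.
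\end{proof}

\subsection{The case $p>2$}
Here we let the eigenvalues of each block form an arithmetic progression, so that the output refocuses periodically into short peaks. Arithmetic progressions play the same role in lower bounds for Fourier restriction estimates; see, e.g., \cite{HL2013}.

\begin{proof}[Proof of Proposition~\ref{prop:nec} for $p>2$]
For $j\in\mathbb N_0$, put
\[
N_j\coloneqq\big\lceil(2^j\tau_j)^{2/p}\big\rceil,\qquad h_j\coloneqq\frac{2^j}{N_j},\qquad\lambda_{j,n}\coloneqq-\frac1{\tau_j}+i(2^j+nh_j),\quad0\leq n<N_j.
\]
Let $X$ be the $\ell^2$-space with orthonormal basis $(e_{j,n})$, and let $A$ be the diagonal operator with $Ae_{j,n}=\lambda_{j,n}e_{j,n}$. It generates a contraction semigroup. The eigenvalues of the $j$th block have imaginary parts in $[2^j,2^{j+1})$ and moduli in $[2^j,3\cdot2^j]$. Hence $i\mathbb R\subset\varrho(A)$, and \eqref{eq:exdecay} and \eqref{eq:exres} hold.

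We claim that $E_1x\coloneqq\sum_{j,n}\tau_j^{-1/p}\langle x,e_{j,n}\rangle$ defines an element of $\mathcal L(D(A),\mathbb C)$ with the $p$-Weiss condition. Fix $\lambda$ with $\xi\coloneqq\re\lambda>0$, and set
\[
\nu(s)\coloneqq\sum_{(j,n):\,|\lambda-\lambda_{j,n}|\leq s}\tau_j^{-2/p},\qquad s>0.
\]
The $j$th block contributes at most $N_j\tau_j^{-2/p}\leq2\cdot2^{2j/p}$ to $\nu(s)$. Thus the blocks with $2^j\leq s$ contribute $O(s^{2/p})$ in total. At most three blocks with $2^j>s$ meet the disc $\{z:|z-\lambda|\leq s\}$. Each of them satisfies $1/\tau_j\leq s$ and contributes at most
\[
\tau_j^{-2/p}\Big(1+\frac{2s}{h_j}\Big)\leq\tau_j^{-2/p}+4s\,2^{j(2/p-1)}\leq5s^{2/p}.
\]
Hence $\nu(s)\lesssim s^{2/p}$. Since $\nu(s)=0$ for $s<\xi$,
\[
\sum_{j,n}\frac{\tau_j^{-2/p}}{|\lambda-\lambda_{j,n}|^2}=2\int_\xi^\infty\frac{\nu(s)}{s^3}\,ds\lesssim\xi^{2/p-2},
\]
and the claim follows from the Cauchy--Schwarz inequality.

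Next we choose $\gamma_j\in[0,1]$ such that
\begin{equation}\label{eq:gamma}
\sum_{j=0}^\infty\gamma_j2^{j(\theta-\alpha)}<\infty,\qquad\sup_{j\in\mathbb N_0}\gamma_j2^{j(\theta-\alpha)}\tau_j^\theta=\infty.
\end{equation}
If $\alpha>\theta$, we can take $\gamma_j=1$, because \eqref{eq:S} fails. If $\alpha\leq\theta$, we pick an infinite set $J\subset\mathbb N_0$ with $\sum_{j\in J}\tau_j^{-\theta/2}<\infty$. We then take $\gamma_j=2^{j(\alpha-\theta)}\tau_j^{-\theta/2}$ for $j\in J$ and $\gamma_j=0$ otherwise.

Let $P_j$ be the orthogonal projection onto the $j$th block, and put $G\coloneqq\sum_j\gamma_jP_j$. This contraction commutes with $A$, so $C\coloneqq E_1G(-A)^{-\alpha}$ satisfies the $p$-Weiss condition of order $\alpha$. Summing \eqref{eq:local} with $\delta=\theta>0$ over $\tau=2^{-k}$, $k\geq1$, we get
\[
\|E_1T(\cdot)(-A)^{-\alpha}P_jx\|_{L^p(0,1)}\lesssim2^{j(\theta-\alpha)}\|x\|.
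\]
By the first part of \eqref{eq:gamma}, $C$ is $L^p$-finite-time admissible.

Now fix $j$ and let $x\coloneqq\sum_n(-\lambda_{j,n})^\alpha e_{j,n}$. Then $\|x\|\lesssim2^{j\alpha}N_j^{1/2}$ and
\[
|CT(t)x|=\gamma_j\tau_j^{-1/p}e^{-t/\tau_j}\Bigg|\sum_{n=0}^{N_j-1}e^{inh_jt}\Bigg|.
\]
Consider the intervals
\[
\Big[\frac{2\pi m}{h_j},\ \frac{2\pi m}{h_j}+2^{-j}\Big],\qquad m\in\mathbb N_0,\quad m\leq\frac{\tau_jh_j}{2\pi}.
\]
They are disjoint and contained in $[0,2\tau_j]$, and their total length is at least $\tau_j/(2\pi N_j)$. On these intervals, each phase $nh_jt$ lies in $[0,1]$ modulo $2\pi$, so the exponential sum has real part at least $N_j/2$. Therefore
\[
\gamma_j^pN_j^{p-1}\lesssim\int_0^\infty|CT(t)x|^pdt,
\]
and consequently
\[
\gamma_j2^{j(\theta-\alpha)}\tau_j^\theta\leq\gamma_j2^{-j\alpha}N_j^{1/2-1/p}\lesssim\frac{\|CT(\cdot)x\|_{L^p(0,\infty)}}{\|x\|}.
\]
By the second part of \eqref{eq:gamma}, the left-hand side is unbounded in $j$. Thus $C$ is not $L^p$-infinite-time admissible for $A$.
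\end{proof}

\end{document}
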